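# Robust Solutions of Stochastic Complementarity Problems with P-Function Scenarios Are Determined by n Evaluations per Scenario, and Not by Fewer

Claude

*Autonomous unpublished manuscript*

The expected residual minimization (ERM) model is meant to give decisions that are close, on average, to the solutions of the individual scenarios of a stochastic complementarity problem. We ask what a deterministic formulation must know in order to minimize this expected distance. For problems in $n\ge2$ variables whose scenarios are almost surely continuous $P$-functions, we prove that the joint laws of the function values at $n$ points determine the law of the solution. The number $n$ is sharp. On linear problems with positive definite matrices and unrestricted conditioning, every formulation based on $n-1$ points, including ERM with any NCP function, can miss the least expected distance by an arbitrarily large factor. For $P_0$-functions, no finite number of points determines the expected distance. For Lipschitz uniformly $P$-functions, we replace the error bound by an exact series whose terms use $n+1$ function values each. When the solutions also lie in the unit cube and the two constants of the class are fixed, we obtain an unbiased estimator of the solution from $n+1$ evaluations. In the same setting, a derivative-free method with $n$ evaluations of each of $N$ scenarios finds the mean solution with error $O(N^{-1/n})$ for $n\ge3$. For an explicit range of the constants, no fixed number of evaluations per scenario improves this exponent.

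## 1. Introduction

Let $F:\mathbf R^n_+\times\Omega\to\mathbf R^n$, where $\Omega$ carries a probability measure $\mathscr P$. Each scenario $\omega$ defines the complementarity problem

$$x\ge0,\qquad F(x,\omega)\ge0,\qquad x^TF(x,\omega)=0, \tag{1}$$

whose solution set we denote by $\mathrm{SOL}(\omega)$; see [1] for the deterministic theory. In the stochastic problem, $x$ has to be chosen before $\omega$ is known. As a rule no $x$ solves (1) for almost every $\omega$, and a deterministic formulation is used instead.

The expected value (EV) formulation [2] replaces $F$ by its mean. The ERM formulation of Chen and Fukushima [3] is

$$\min_{x\ge0}\ \theta(x):=\mathbf E\Big[\sum_{i=1}^n\phi\big(x_i,F_i(x,\omega)\big)^2\Big], \tag{2}$$

where $\phi$ is an NCP function, such as the min function or the Fischer-Burmeister function. The solvability of (2) is studied in [4, 5], and convex variants built on gap functions are given in [6].

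The main argument for ERM is robustness. Put

$$D(x):=\mathbf E\big[\operatorname{dist}(x,\mathrm{SOL}(\omega))\big],\qquad D_2(x):=\mathbf E\big[\operatorname{dist}(x,\mathrm{SOL}(\omega))^2\big]. \tag{3}$$

We call the minimizers of these functions *robust solutions*. If (1) has a unique, square integrable solution $x^*(\omega)$, the minimizer of $D_2$ is $\mathbf E[x^*]$. Chen, Zhang, and Fukushima [7] used error bounds to support the robustness of ERM for monotone linear problems. Luo and Lu [8] introduced stochastic $P$-functions and proved that

$$D(x)\le C\sqrt{\theta(x)} \tag{4}$$

when $\Omega$ is finite and every scenario is a Lipschitz uniformly $P$-function. They suggest on this basis that ERM solutions may have minimum sensitivity to the random parameter. However, (4) is only an upper bound, and $C$ depends on the conditioning. It leaves open which formulations, if any, can actually minimize $D$.

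Both EV and ERM depend only on the law of $F(x,\omega)$ at each single point $x$. More generally, one may allow a formulation to use the joint law of $k$ values of the same scenario. Since no fixed number of evaluations solves a general nonlinear scenario, it is not evident that any finite $k$ is enough. We prove the following.

1. If almost every scenario is a continuous $P$-function, then $k=n$ points determine the law of the solution (Theorem 6). For solvable continuous monotone scenarios they determine $D$ and $D_2$, whereas for $P_0$-functions no finite $k$ determines $D$ (Corollary 7 and Proposition 8).
2. With $k=n-1$, two ill-conditioned positive definite linear problems can be indistinguishable although their solutions concentrate at two different points (Theorem 9). A smaller gap remains for well-conditioned problems (Proposition 10).
3. For Lipschitz uniformly $P$-functions with common constants and integrable solution, (4) can be replaced by an explicit identity that uses $n+1$ points (Theorem 12).
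4. If in addition the solutions lie in the unit cube, then $n+1$ evaluations give an unbiased estimator of the solution. Moreover, $n$ evaluations of each of $N$ scenarios give $\mathbf E[x^*]$ with error $O(N^{-1/n})$, up to a factor $\sqrt{\log N}$ when $n=2$. The exponent is optimal for every fixed $k\ge n$, for an explicit range of the constants (Theorems 13, 15, and 16).

The closest earlier results that we know come from other areas. For $n=1$, the first statement is the basic identity of the current status model [9]. For smooth nondegenerate random fields, the Kac-Rice formula [10] gives the density of zeros from the joint law of a value and a Jacobian, hence from $n+1$ points. Kronecker's degree integral and its simplicial form [11, 12] suggest the number $n$, and we use them in Sections 4 and 5. Theorem 6 is proved differently and needs no differentiability, nondegeneracy, or integrability. Unbiased estimation by randomizing a telescoping series is well known [13], but when applied to an iterative solver it uses an unbounded number of evaluations. Dereziński, Epperly, and Meyer [14] used Haar orthogonal matrices to show that solving one linear system accurately can require $n$ matrix-vector products. Such a bound does not exclude that errors cancel over many scenarios, which is the issue in Theorem 9.

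Throughout, $n\ge2$, and $F$ is continuous in $x$ and measurable in $\omega$. We write $\|\cdot\|$ for the Euclidean norm, $x_+$ for the positive part of $x$, $e_i$ for the unit vectors, and $e=(1,\dots,1)^T$. All decision rules are Borel measurable. Only evaluations of $F$ are counted as cost.

Section 2 introduces $k$-point formulations, and Section 3 treats the distribution of the solution. Section 4 contains the negative results for $k<n$ and the exact formula. Section 5 gives the sampling methods and their lower bounds, and Section 6 concludes.

## 2. Almost Sure P-Function and k-Point Formulation

*Definition 1.* A map $f:\mathbf R^n_+\to\mathbf R^n$ is a $P$-function ($P_0$-function) if, for all $x\ne y$,

$$\max_{i:\,x_i\ne y_i}(x_i-y_i)\big(f_i(x)-f_i(y)\big)>0\quad(\ge0). \tag{5}$$

It is a uniformly $P$-function with modulus $\alpha>0$ if this maximum is always at least $\alpha\|x-y\|^2$; see [1]. We call $F$ an *almost sure $P$-function* if $F(\cdot,\omega)$ is a $P$-function for almost every $\omega$.

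The stochastic $P$-functions and stochastic uniformly $P$-functions of [8] satisfy the corresponding inequality, for each pair $x\neq y$, only with positive probability. Proposition 8 shows that this is too weak for our purpose. If the uniform inequality holds for each pair with probability one, then $F$ is an almost sure $P$-function, by continuity and the use of a countable dense set of pairs.

*Definition 2.* Two random maps $F$ and $G$ are *$k$-equivalent* if $(F(x^1),\dots,F(x^k))$ and $(G(x^1),\dots,G(x^k))$ have the same law for all $x^1,\dots,x^k\in\mathbf R^n_+$. A *$k$-point formulation* on a class of problems is a rule that assigns a set of decisions to each problem and assigns the same set to $k$-equivalent problems.

The EV model, the ERM model with any NCP function, and the models of [6] are 1-point formulations. So is the minimization of any quantile or other law-invariant risk measure of their residuals.

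Let $\mathcal X$ be the set of continuous $P$-functions, with the $\sigma$-algebra generated by the evaluations.

*Definition 3.* Let $\mathcal V_k$ be the smallest vector space of bounded functions on $\mathcal X$ that is closed under uniformly bounded pointwise limits of sequences and contains every function

$$f\mapsto\psi\big(f(x^1),\dots,f(x^k)\big) \tag{6}$$

with $\psi$ bounded and Borel. In particular, $\mathcal V_0$ consists of the constants. A map $T:\mathcal X\to\mathbf R^m$ *has order $k$* if $\psi\circ T\in\mathcal V_k$ for every bounded Borel function $\psi$.

A map of order $k$ also has every larger order.

**Proposition 4.** *Let $T$ have order $k$.*

*(a) If $F$ and $G$ are $k$-equivalent almost sure $P$-functions, then $T(F)$ and $T(G)$ have the same law.*

*(b) If $a:\mathbf R^m\to\mathbf R^n_+$ is Borel, then $f\mapsto\big(T(f),f(a(T(f)))\big)$ has order $k+1$.*

*Proof.* The bounded measurable functions with equal expectations under $F$ and $G$ form a vector space that contains (6) and is closed under bounded limits. This proves (a).

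For (b), let $\chi$ be bounded and continuous and fix $x$. The bounded functions $\Phi$ for which $\Phi(f)\chi(f(x))$ belongs to $\mathcal V_{k+1}$ also form such a space, so they include $\mathcal V_k$. Choose Borel maps $a_j$, each with finitely many values in $\mathbf R^n_+$, that converge pointwise to $a$. For bounded continuous $\psi$,

$$\psi(T)\,\chi\big(f(a_j(T))\big)=\sum_x\psi(T)\,\mathbf 1\{a_j(T)=x\}\,\chi(f(x))\in\mathcal V_{k+1}.$$

Since $f$ is continuous, these functions converge boundedly to $\psi(T)\chi(f(a(T)))$. The functional monotone class theorem extends the conclusion from such products to all bounded Borel functions. □

By (b), the answers to $k$ adaptively chosen evaluations have order $k$. Adaptivity therefore cannot separate $k$-equivalent almost sure $P$-functions.

## 3. Distribution of Solution

Let $B=\prod_i[l_i,u_i]\subset\mathbf R^n_+$ be a compact box. Its dimension is the number of *free* indices, those with $l_i<u_i$, and $B^\circ$ denotes its relative interior. For $f\in\mathcal X$, consider the variational inequality

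$$x\in B,\qquad (y-x)^Tf(x)\ge0\quad\text{for all }y\in B. \tag{7}$$

It has a solution by Brouwer's theorem. Two solutions $x,y$ satisfy $(x_i-y_i)(f_i(x)-f_i(y))\le0$ for every $i$, so they coincide. We denote the solution by $s_B(f)$.

**Proposition 5.** *If $B$ has dimension $d$, then $s_B$ has order $d$.*

*Proof.* We use induction on $d$. For $d=0$ the map is constant. Let $d\ge1$.

Let $B'$ be a proper face of $B$. By the induction hypothesis and Proposition 4(b), the pair $(s_{B'},f(s_{B'}))$ has order $d$. By uniqueness,

$$\{s_B\in B'^\circ\}=\big\{s_{B'}\in B'^\circ,\ (y-s_{B'})^Tf(s_{B'})\ge0\text{ for all }y\in B\big\},$$

and $s_B=s_{B'}$ on this set. The right-hand side is a Borel condition on the pair. The sets $B'^\circ$ partition $B\setminus B^\circ$, so summing over the proper faces gives

$$\psi(s_B)\,\mathbf 1\{s_B\notin B^\circ\}\in\mathcal V_d \tag{8}$$

for every bounded Borel $\psi$. Taking $\psi=1$ and subtracting from the constant $1$, we get

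$$\mathbf 1\{s_B\in B^\circ\}\in\mathcal V_d. \tag{9}$$

This holds for every box of dimension $d$.

Now let $Q\subset B$ be a box of dimension $d$. The conditions $s_B\in Q^\circ$ and $s_Q\in Q^\circ$ are equivalent, since each says that the components of $f$ with free indices have a common zero in $Q^\circ$. By (9) applied to $Q$, we have $\mathbf 1\{s_B\in Q^\circ\}\in\mathcal V_d$.

The Borel sets $E\subset B^\circ$ with $\mathbf 1\{s_B\in E\}\in\mathcal V_d$ form a Dynkin system. It contains the sets $Q^\circ$, which together with the empty set form a generating $\pi$-system. Hence it contains all Borel subsets of $B^\circ$. Approximation by simple functions gives $\psi(s_B)\mathbf 1\{s_B\in B^\circ\}\in\mathcal V_d$, and adding (8) completes the induction. □

**Theorem 6.** *Let $F$ and $G$ be $n$-equivalent almost sure $P$-functions. For every Borel set $E$, the probability that (1) has a solution in $E$ is the same for $F$ and $G$. In particular, if one problem is almost surely solvable, then so is the other, their solutions have the same law, and they have the same functions $D$ and $D_2$.*

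*Proof.* Let $B=[0,R]^n$. A point of $[0,R)^n$ solves (1) if and only if it solves (7). Thus (1) has a solution in $E\cap[0,R)^n$ exactly when $s_B$ belongs to this set. By Propositions 4(a) and 5, the probability of this event is the same for $F$ and $G$. Let $R\to\infty$. □

Thus minimizing $D$ or $D_2$ is an $n$-point formulation on the solvable almost sure $P$-functions. The same is true for monotone problems, whose solutions need not be unique.

**Corollary 7.** *Let $F$ and $G$ be $n$-equivalent, and let almost all their scenarios be monotone and solvable. Then, for each $x$, the law of $\operatorname{dist}(x,\mathrm{SOL}(\omega))$ is the same for both.*

*Proof.* Add the map $z\mapsto\varepsilon(z-x)$, with $\varepsilon>0$, to $F$ and $G$. The resulting problems are $n$-equivalent and strongly monotone, so their solutions $x_\varepsilon$ have the same law by Theorem 6.

We finish with the usual argument for Tikhonov regularization. For $y\in\mathrm{SOL}(\omega)$, monotonicity gives $(x_\varepsilon-x)^T(x_\varepsilon-y)\le0$, hence $\|x_\varepsilon-x\|\le\|y-x\|$. Every cluster point of $x_\varepsilon$ as $\varepsilon\to0$ solves (1). Therefore $\|x_\varepsilon-x\|\to\operatorname{dist}(x,\mathrm{SOL}(\omega))$ almost surely. □

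The next result uses the standard parity example of bounded indistinguishability; see [15].

**Proposition 8.** *For every $k$ there are two $k$-equivalent problems with different functions $D$, all of whose scenarios are Lipschitz $P_0$-functions with nonempty compact solution sets. They can be chosen to be stochastic uniformly $P$-functions in the sense of [8].*

*Proof.* Let $\varphi_0,\dots,\varphi_k$ be tent functions of height $1$ with disjoint supports in $[0,1]$. For $\omega\in\{0,1\}^{k+1}$ put

$$F(x,\omega)=\Big((x_1-1)_+,\ x_2-\sum_j\omega_j\varphi_j(x_1),\ x_3,\dots,x_n\Big)^T.$$

This is a $P_0$-function, as one sees by taking in (5) the first index at which $x$ and $y$ differ. Its solution set is the graph of $\sum_j\omega_j\varphi_j$ over $[0,1]$, with the remaining coordinates zero.

Let $\omega$ be uniform on the strings of even parity in one problem, and on those of odd parity in the other. Any $k$ bits are independent and fair in both cases. Each evaluation involves at most one bit, so the problems are $k$-equivalent.

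Let $x=(1/2,2,0,\dots,0)^T$, and let $d_j<2$ be its distance to the graph of $\varphi_j$. Then

$$\operatorname{dist}(x,\mathrm{SOL}(\omega))=\int_0^2\prod_{j:\,d_j\le t}(1-\omega_j)\,dt.$$

For $t<\max_jd_j$, the integrand has the same mean in both problems. For larger $t$, its means are $2^{-k}$ and $0$. Hence the values $D(x)$ differ.

For the last assertion, replace the scenario by the identity map with probability $1/2$ in both problems. □

## 4. Robust Solution

We first show that the number $n$ in Theorem 6 cannot be reduced. Examples with finitely many $P$-function scenarios cannot serve here, because the atoms $\mathscr P\{x^*=x\}$ are already determined by one point.

Let $\mu_+$ and $\mu_-$ be the Haar measure on the $d\times d$ orthogonal matrices $O$, conditioned on $\det O=1$ and on $\det O=-1$. Both are invariant under orthogonal conjugation. For every proper subspace $V\subset\mathbf R^d$,

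$$\text{the restriction }O|_V\text{ has the same law under }\mu_+\text{ and }\mu_-. \tag{10}$$

Indeed, right multiplication by a reflection that fixes $V$ pointwise exchanges the two measures.

**Theorem 9.** *For every $\eta>0$ there are two $(n-1)$-equivalent stochastic linear complementarity problems, with compact sample spaces and positive definite (not necessarily symmetric) matrices, such that*

$$\mathbf E\|x^*-e\|^2\le\eta^2\ \text{ in the first},\qquad \mathbf E\|x^*-(e-e_1)\|^2\le\eta^2\ \text{ in the second}. \tag{11}$$

*Consequently $\min D\le\eta$ in both, whereas any decision given by an $(n-1)$-point formulation has $D\ge1/2-\eta$ in at least one of them.*

*Proof.* Take $d=n$, $0<\beta<1$, $\gamma=1-\beta^2$, and $T=\operatorname{diag}(1,\beta^{-2},\dots,\beta^{-2})$. Define

$$F(x,O)=T\big[(I-\gamma O)T(x-e)+\beta e_1\big]. \tag{12}$$

The matrix $T(I-\gamma O)T$ is positive definite. Condition $O$ on $\det O=(-1)^n$ in the first problem and on $\det O=(-1)^{n-1}$ in the second. Any $n-1$ values of $F$ depend only on the restriction of $O$ to a fixed proper subspace. By (10), the problems are $(n-1)$-equivalent.

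Let $u=(I-\gamma O)^{-1}e_1$. Then $\|u\|\le\beta^{-2}$, and $u_1>0$ by positive definiteness. Put $t=\min\{\beta,1/u_1\}$ and $x^*=e-tT^{-1}u$. We have

$$F(x^*,O)=(\beta-t)e_1,\qquad x_1^*=(1-\beta u_1)_+,\qquad\sum_{i\ge2}(x_i^*-1)^2\le\beta^2. \tag{13}$$

Thus $x^*$ is the solution of (1). We now let $\beta\to0$.

The orthogonal matrices with determinant $(-1)^n$ form a connected analytic manifold that contains $-I$. The function $\det(I-O)$ is therefore almost surely nonzero on it. So in the first problem $u_1$ almost surely has a finite limit, and $x^*\to e$.

In the second problem,

$$\det(I-O)=\det O\,\det(O^T-I)=-\det(I-O).$$

Hence $O$ has a nonzero fixed subspace. Let $w$ be the orthogonal projection of $e_1$ onto it. By invariance under conjugation, the probability of $w=0$ is unchanged when $e_1$ is replaced by an independent uniform unit vector, so it is zero. The fixed subspace and its orthogonal complement are invariant under the positive definite matrix $(I-\gamma O)^{-1}$. This gives $u_1\ge\|w\|^2/\beta^2$. Therefore $\beta u_1\to\infty$ and $x^*\to e-e_1$ almost surely.

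By (13) and bounded convergence, (11) holds for small $\beta$. At any point $x$, the two values of $D(x)$ add up to at least $1-2\eta$. Since an $(n-1)$-point formulation gives the same decisions for both problems, the last assertion follows. □

In particular, no choice of NCP function makes ERM robust up to a factor independent of the conditioning. We next consider well-conditioned problems. Let $c=e/2$.

**Proposition 10.** *Let $1\le k<n$ and $0<\gamma<1$. Consider problems such that, in every scenario, $x-F(x,\omega)$ is $\gamma$-Lipschitz and $\|x^*(\omega)-c\|\le1/2$. The mean solutions of two $k$-equivalent problems of this kind are at distance at most $\gamma^k$. There are two such linear problems for which this distance is*

$$\frac{\gamma^{k+1}}{(k+1)(1+\gamma)}. \tag{14}$$

*Proof.* Start the iteration $x\mapsto(x-F(x,\omega))_+$ at $c$. Its $k$th iterate has order $k$ and lies within $\gamma^k/2$ of $x^*$. Proposition 4(a) gives the upper bound.

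For the example, take $d=k+1$ and let $O$ have law $\mu_+$ or $\mu_-$. Extend $O$ by zeros to an $n\times n$ matrix $\bar O$, and put

$$F(x,O)=(I-\gamma\bar O)(x-c)-\tfrac12(1-\gamma)e_1.$$

The two problems are $k$-equivalent by (10). Their solutions are

$$x^*=c+\tfrac12(1-\gamma)(I-\gamma\bar O)^{-1}e_1,$$

so $\|x^*-c\|\le1/2$.

We use three classical facts about Schur polynomials $s_\lambda$ in the eigenvalues of $O$, for partitions with at most $d$ parts [16, Chapters I and VII]:

- $\operatorname{tr}O^m=\sum_{0\le j<\min(m,d)}(-1)^js_{(m-j,1^j)}(O)$ for $m\ge1$;
- $\det O\cdot s_\lambda(O)=s_{\lambda+(1^d)}(O)$;
- the Haar mean of $s_\lambda(O)$ is $1$ if all parts of $\lambda$ are even, and $0$ otherwise.

It follows that the Haar mean of $\det O\cdot\operatorname{tr}O^m$ is $(-1)^{d-1}$ for $m=d,d+2,\dots$, and is zero for all other $m\ge0$. The Haar mean of $\det O\cdot O^m$ is a scalar matrix, by invariance under conjugation. Since $\mu_+-\mu_-$ has density $2\det O$ with respect to Haar measure, the Neumann series gives

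$$\int(I-\gamma O)^{-1}\,d(\mu_+-\mu_-)=\frac{2(-1)^{d-1}\gamma^d}{d(1-\gamma^2)}\,I.$$

This yields (14). □

The proof of Theorem 6 uses iterated limits and gives no convenient formula. We now derive one under the hypotheses on the scenarios used in (4). Let $f$ be an $L$-Lipschitz uniformly $P$-function with modulus $\alpha$. Its complementarity problem has a unique solution $x^*$ [1]. From here on, $C$ denotes constants that depend only on $n$, $\alpha$, and $L$. Extend the min residual to $\mathbf R^n$ by

$$H(z):=\min\{z,f(z_+)\}. \tag{15}$$

One value of $H$ costs one evaluation of $f$. The following facts are standard, and we include the short proof.

**Lemma 11.** *The map $H$ is $(1+L)$-Lipschitz and satisfies $\|z-x^*\|\le C\|H(z)\|$. Its Brouwer degree at $0$ is $1$ on every cube that contains $x^*$ in its interior.*

*Proof.* The Lipschitz bound is immediate. For $x\ge0$ put $r=H(x)$. The vectors $x-r$ and $f(x)-r$ are nonnegative and complementary, so

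$$(x_i-r_i-x_i^*)\big(f_i(x)-r_i-f_i(x^*)\big)\le0\quad\text{for all }i.$$

Hence $\alpha\|x-x^*\|^2\le(1+L)\|r\|\,\|x-x^*\|$. For general $z$ we have $\|z-z_+\|\le\|H(z)\|$ and $\|H(z_+)\|\le2\|H(z)\|$, which gives the error bound.

For $0\le t\le1$, the map $(1-t)f(x)+t(x-x^*)$ is a $P$-function with solution $x^*$. Its residual (15) vanishes only at $x^*$. At $t=1$, the $i$th component of this residual has the sign of $z_i-x_i^*$. The degree is thus that of $z-x^*$, namely $1$. □

For an ordered tuple $\sigma=[z^1,\dots,z^n]$, let $A(\sigma)$ be the *signed solid angle* of its residuals. This is the fraction of the unit sphere covered by the cone generated by $H(z^1),\dots,H(z^n)$, multiplied by the sign of their determinant. Extend $A$ linearly to formal sums of tuples. Let $\partial$ be the usual boundary operator, the alternating sum of the tuples obtained by deleting one entry. For an $(n+1)$-tuple $\tau$, put

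$$W(\tau):=A(\partial\tau).$$

Then $|W(\tau)|\le n+1$ and $W\circ\partial=0$. Also $W(\tau)=0$ if two consecutive entries of $\tau$ coincide.

We use Kronecker's formula in the following form [11, 12]. Suppose that a continuous map on a simplex or cube is nonzero on the boundary and affine on each simplex of a triangulation of the boundary. Then its degree at $0$ is the sum of the signed solid angles of its vertex values over the oriented boundary simplices.

Applied to an affine map on one simplex, this shows that $W(\tau)=0$ unless $0$ lies in the convex hull of the residuals of $\tau$. By Lemma 11,

$$W(\tau)\ne0\quad\Longrightarrow\quad\|z-x^*\|\le C\operatorname{diam}\tau\ \text{ for every entry }z\text{ of }\tau. \tag{16}$$

We next recall Kuhn's triangulation [17] with mesh $h$. For $v\in h\mathbf Z^n$, the oriented cube with top vertex $v$ is

$$K_v:=\sum_\pi\operatorname{sgn}(\pi)\,[u^0,\dots,u^n],\qquad u^0=v-he,\quad u^j=u^{j-1}+he_{\pi(j)},$$

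where $\pi$ runs over the permutations of $\{1,\dots,n\}$. After cancellation, $\partial K_v$ consists of $(n-1)!$ tuples on each facet of the cube. Let $\Sigma_h$ be the set of all these tuples. Each $\sigma\in\Sigma_h$ occurs with coefficient $+1$ in one boundary $\partial K_{v^+}$ and with coefficient $-1$ in one boundary $\partial K_{v^-}$, where $\|v^+-v^-\|=h$. For a map $g$ on $\mathbf R^n$, put

$$a_\sigma(g):=g(v^+)-g(v^-),\qquad S_h(g):=\sum_{v\in h\mathbf Z^n}g(v)\,W(K_v). \tag{17}$$

The sum has finitely many nonzero terms by (16).

Finally, let $\rho:h\mathbf Z^n\to2h\mathbf Z^n$ round each coordinate down, and define on tuples of mesh $h$

$$\Pi[z^0,\dots,z^m]:=\sum_{j=0}^m(-1)^j[z^0,\dots,z^j,\rho z^j,\dots,\rho z^m].$$

This is the prism operator. It satisfies $\partial\Pi+\Pi\partial=\rho-\mathrm{id}$, where $\rho$ acts entrywise [18, proof of Theorem 2.10].

**Theorem 12.** *Let $f$ be an $L$-Lipschitz uniformly $P$-function with modulus $\alpha$, and let $g$ be a scalar or vector valued $1$-Lipschitz map on $\mathbf R^n$. Then*

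$$\|S_h(g)-g(x^*)\|\le Ch \tag{18}$$

*and*

$$g(x^*)=S_1(g)-\sum_{j\ge1}\ \sum_{\sigma\in\Sigma_{2^{-j}}}a_\sigma(g)\,W(\Pi\sigma). \tag{19}$$

*Expand (19) as $\sum_\tau b_\tau(g)W(\tau)$, with one term for each occurrence of an $(n+1)$-tuple, and regard $S_1(g)$ as level $j=0$. The tuples and coefficients do not depend on $f$, $\alpha$, or $L$. At most $C$ terms of each level are nonzero, and $\|b_\tau(g)\|\le2^{-j}$ at level $j\ge1$.*

*Consequently, if almost every scenario satisfies these hypotheses and $\mathbf E\|x^*\|<\infty$, then*

$$D(x)=\sum_\tau b_\tau(g_x)\,\mathbf E[W(\tau)],\qquad g_x(z):=\|x-z\|. \tag{20}$$

*Proof.* Every tuple that occurs at mesh $h$ lies in a cube of side $2h$. By (16), only tuples within distance $Ch$ of $x^*$ contribute, and there are at most $C$ of them. The bound on the coefficients follows from (17).

Let $H_h$ be the piecewise affine interpolant of $H$. Choose a grid cube $Q$ around $x^*$ that contains all contributing tuples. Take it so large that $\|H\|>\|H-H_h\|$ on its boundary, which is possible by Lemma 11. Interior faces cancel, so Kronecker's formula gives

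$$\sum_vW(K_v)=\deg(H_h,Q,0)=\deg(H,Q,0)=1.$$

Thus $S_h(g)-g(x^*)=\sum_v(g(v)-g(x^*))W(K_v)$, which proves (18).

The prism identity and $W\circ\partial=0$ give

$$W(\rho K_v)-W(K_v)=W(\Pi\,\partial K_v). \tag{21}$$

If $v\in2h\mathbf Z^n$, then $\rho K_v$ is the oriented cube of mesh $2h$ with top vertex $v$. Otherwise some coordinate $v_i$ is an odd multiple of $h$, and $\rho$ collapses the step in direction $e_i$. Every tuple of $\rho K_v$ then has two equal consecutive entries, so $W(\rho K_v)=0$.

Multiply (21) by $g(v)$ and sum over $v$. Only finitely many terms are nonzero, and we obtain

$$S_{2h}(g)-S_h(g)=\sum_{\sigma\in\Sigma_h}a_\sigma(g)\,W(\Pi\sigma).$$

Summing over $h=2^{-j}$ and using (18) proves (19). The norms of all terms add up to at most $C(1+\|g(x^*)\|)$, so (20) follows from Fubini's theorem. □

For residuals in general position, $W(\tau)$ is $\pm1$ if the $n+1$ residual vectors surround the origin, and $0$ otherwise. Formula (20) thus recovers the expected distance exactly from the directions of the min residuals, while (4) bounds it by their lengths.

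## 5. Monte Carlo and Derivative-Free Methods for Robust Solution

Let $\mathcal C$ be the class of $L$-Lipschitz uniformly $P$-functions with modulus $\alpha$ whose solution lies in $[0,1]^n$. In this section

$$g(z):=\big(1-\operatorname{dist}(z,[0,1]^n)\big)_+\,z. \tag{22}$$

This map is $C$-Lipschitz, vanishes outside $(-1,2)^n$, and satisfies $g(x^*)=x^*$. Theorem 12 applies to it after scaling.

**Theorem 13.** *There is a randomized rule, independent of $\alpha$ and $L$, that evaluates $f$ at no more than $n+1$ points chosen in advance and returns a vector $Y$ such that*

$$\mathbf E[Y]=x^*\ \text{ for every }f\in\mathcal C,\qquad\sup_{f\in\mathcal C}\mathbf E\|Y\|^p<\infty\ \text{ for }1\le p<\frac n{n-1}.$$

*Proof.* Level $j$ of (19) has $M_j\le C2^{jn}$ terms with nonzero coefficient. Choose level $j\ge0$ with probability $1/((j+1)(j+2))$, and then choose one of these terms uniformly. Return

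$$Y=(j+1)(j+2)\,M_j\,b_\tau(g)\,W(\tau).$$

By Theorem 12, $\mathbf E[Y]=x^*$ and

$$\mathbf E\|Y\|^p\le C\sum_{j\ge0}\big((j+2)^22^{jn}\big)^{p-1}2^{-jp}.$$

The series converges when $n(p-1)<p$. □

If a small bias is accepted, $n$ evaluations are enough.

*Algorithm 14.* The parameter is the number $N\ge3^nn!$ of available scenarios.

*Step 1.* Set $m=\lfloor(N/n!)^{1/n}/3\rfloor$ and $h=1/m$. List the tuples $\sigma\in\Sigma_h$ with $a_\sigma(g)\ne0$. There are at most $n!(3m)^n\le N$ of them.

*Step 2.* For each listed $\sigma$, draw a new independent scenario. Evaluate its residual (15) at the $n$ entries of $\sigma$, and let $A_\sigma$ be the signed solid angle of these vectors.

*Step 3.* Return $\hat x=\big(\sum_\sigma a_\sigma(g)A_\sigma\big)_+$.

**Theorem 15.** *If $F(\cdot,\omega)\in\mathcal C$ almost surely, then*

$$\mathbf E[D_2(\hat x)]-\min D_2=\mathbf E\big\|\hat x-\mathbf E[x^*]\big\|^2\le\begin{cases}CN^{-2/n},&n\ge3,\\ CN^{-1}\log N,&n=2.\end{cases} \tag{23}$$

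*Proof.* The equality is the usual decomposition of a mean square. Taking the positive part does not increase the distance to $\mathbf E[x^*]$, so it suffices to study $X=\sum_\sigma a_\sigma(g)A_\sigma$.

Since $g$ has compact support, (17) gives $S_h(g)=\sum_\sigma a_\sigma(g)A(\sigma)$ in each scenario. Hence $\mathbf E[X]=\mathbf E[S_h(g)]$, and the bias is at most $Ch$ by (18).

Fix a scenario, and let $r_\sigma$ be the distance from the first entry of $\sigma$ to $x^*$. By Lemma 11, the residuals of $\sigma$ lie within $Ch$ of a vector of norm at least $r_\sigma/C$. When $r_\sigma/h$ is large, their cone is therefore contained in a circular cone of angle at most $Ch/r_\sigma$. Thus in all cases

$$|A(\sigma)|\le C(1+r_\sigma/h)^{-(n-1)}.$$

By independence,

$$\mathbf E\|X-\mathbf E X\|^2\le Ch^2\,\mathbf E\sum_\sigma(1+r_\sigma/h)^{-2(n-1)},$$

where the sum runs over the listed tuples. Each grid point belongs to at most $C$ of them. The sum is therefore at most $C$ for $n\ge3$ and at most $C\log(2/h)$ for $n=2$. Finally, $h\le CN^{-1/n}$. □

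We compare this with all other methods. An *$(N,k)$-method* draws $N$ independent scenarios and evaluates each at no more than $k$ points, in any order. Its choices may depend on all earlier answers and on a random seed. It is *nonadaptive* if the points assigned to each scenario depend only on the seed. Its *error* is the supremum of $\mathbf E\|\hat x-\mathbf E[x^*]\|$ over all distributions on $\mathcal C$. The proof below combines a nested construction, in the spirit of the oracle lower bounds of [19], with Le Cam's two-point method [20].

**Theorem 16.** *Suppose that $\alpha\le1/(2n)$ and $L\ge3/2$, and let $k\ge1$ and $N\ge2$.*

*(a) If $k<n$, every $(N,k)$-method has error at least $2^{-k}/(6(k+1))$.*

*(b) For some $c_{n,k}>0$, every $(N,k)$-method has error at least $c_{n,k}\big(N(\log N)^{k-1}\big)^{-1/n}$. Every nonadaptive one has error at least $c_{n,k}N^{-1/n}$.*

*(c) Suppose that an estimator $Y$ uses at most $k$ evaluations, possibly adaptive, and is unbiased for $x^*$ on $\mathcal C$. If $\sup_{f\in\mathcal C}\mathbf E\|Y\|^p<\infty$ with $p\ge1$, then $k\ge n$ and $p\le n/(n-1)$.*

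*Proof.* If $G$ is $1/2$-Lipschitz, then $x-G(x)$ is $3/2$-Lipschitz and strongly monotone with modulus $1/2$. It belongs to $\mathcal C$ whenever its solution lies in $[0,1]^n$.

For (a), take the two problems of Proposition 10 with $\gamma=1/2$. When the seed and all scenarios but one are fixed, the output has order $k$ as a function of the remaining scenario. Replacing the scenarios one at a time and using Proposition 4, we see that the output has the same law for both problems. The error is therefore at least half of (14).

For (b), let $U_0,U_1,\dots$ be independent and uniform in the ball of radius $1/4$ about the origin. Put

$$r_j=4^{-j}/2,\qquad c_0=e/2,\qquad c_{j+1}=c_j+r_jU_j.$$

Let $B_j$ be the open ball with center $c_j$ and radius $r_j$, and let

$$\chi_j(x)=\min\big\{1,(2-2\|x-c_j\|/r_j)_+\big\}.$$

Then $B_{j+1}\subset B_j\subset[0,1]^n$. The function $\chi_j$ vanishes outside $B_j$ and equals $1$ on $B_{j+1}$. For $J\ge1$ define

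$$G^0=c_0+\sum_{j<J}\chi_j\,(c_{j+1}-c_j),\qquad G^1=G^0+\tfrac14r_J\,\chi_J\,e_1.$$

The derivatives of the summands are supported on disjoint annuli and have norm at most $1/2$. Hence $G^0$ and $G^1$ are $1/2$-Lipschitz. The maps $F^\nu(x)=x-G^\nu(x)$, $\nu=0,1$, belong to $\mathcal C$ and have the solutions $c_J$ and $c_J+r_Je_1/4$. They agree outside $B_J$.

We bound the probability that $k$ adaptive evaluations of $F^0$ meet $B_J$. Reveal the centers one at a time, starting with $c_0$. Suppose that $c_0,\dots,c_l$ are known and $x$ is requested. As long as $x\in B_l$ and $l\le J$, reveal the next center and increase $l$ by one. The revealed centers then determine $F^0(x)$, and the unrevealed $U_j$ remain independent and uniform.

For $t\ge2$, an increase of $l$ by at least $t$ requires $x\in B_{l+t-1}$. Conditioning on all unrevealed variables except $U_l$, we see that this has probability at most

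$$\Big(\frac{r_{l+t-1}}{r_l/4}\Big)^n=4^{-n(t-2)}.$$

The same bound holds trivially for $t=0,1$. If some evaluation meets $B_J$, the $k$ increases add up to $J+1$. There are at most $(J+2)^{k-1}$ such sequences of increases. The probability of meeting $B_J$ is thus at most

$$q_J:=(J+2)^{k-1}\,4^{-n(J+1-2k)}. \tag{24}$$

For nonadaptive points, a union bound allows $q_J:=k\,4^{-n(J-1)}$ instead.

Run an $(N,k)$-method on samples of $F^0$ and of $F^1$ that have the same centers, using the same seed. The outputs agree unless the first run evaluates some scenario inside its ball $B_J$. The bound $q_J$ applies to each scenario after conditioning on the others and on the seed. Hence the outputs agree with probability at least $1-Nq_J$.

The two mean solutions are $r_J/4$ apart. If $Nq_J\le1/2$, the error is therefore at least $r_J/16$. The least such $J$ is $O(\log N)$ and satisfies $4^{nJ}=O(N(\log N)^{k-1})$, or $4^{nJ}=O(N)$ in the nonadaptive case, with constants depending on $n$ and $k$. This proves (b).

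For (c), if $k<n$, then $Y$ would have the same law, and hence the same mean, for the two problems used in (a). This contradicts unbiasedness. Now let $p>1$, let $M^p$ bound the $p$th moments, and let $Y^0,Y^1$ be the coupled outputs for $F^0,F^1$. Hölder's inequality gives

$$r_J/4=\|\mathbf E[Y^1-Y^0]\|\le2M\,q_J^{\,1-1/p}.$$

Letting $J\to\infty$ in this inequality and using (24), we get $n(1-1/p)\le1$. □

## 6. Conclusions

For problems whose scenarios are almost surely solvable continuous $P$-functions, the robust solutions are determined by the joint laws at $n$ points, and in general not by those at $n-1$ points. The ERM model uses one point, so no change of NCP function gives it a robustness guarantee independent of the conditioning. For Lipschitz uniformly $P$-functions with common constants and integrable solution, the expected distance has the exact representation (20). On the class $\mathcal C$ with $\alpha\le1/(2n)$, $L\ge3/2$, and $n\ge3$, Algorithm 14 has the optimal rate among nonadaptive methods with a fixed number of evaluations per scenario. Among adaptive ones it is optimal up to logarithmic factors.

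These rates concern a fixed limit on the evaluations of each scenario. Without such a limit, one can solve the sampled scenarios separately and average. Our constants grow rapidly with $n$, and we make no claim of practical efficiency in high dimension. We have not determined the exact logarithmic factors for $n=2$ or for adaptive methods, nor whether exact unbiasedness is possible with $n$ evaluations in place of $n+1$.
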